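\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\ground}{\Omega}
\newcommand{\independence}{\mathcal{I}}
\newcommand{\sol}{A^\mathrm{sol}}
\newcommand{\opt}{A^\star}
\newcommand{\fopt}{f^\star}
\DeclareMathOperator{\lev}{lev}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Bounds for Resilient Submodular Maximization with Curvature\\
at Every Attack Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In resilient submodular maximization, a designer picks an independent set of a
matroid, and an attacker who sees that set deletes up to $\alpha$ of its
elements.
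For an objective with curvature $\nu$, \citet{tzoumas2018} combine \emph{bait}
elements with a greedy solution and retain a fraction $\frac{1-\nu}{1+\nu}$ of
the optimal value.
\citet{corah2021}, building on \citet{zhou2020}, raises this to $1-\nu$ with a
\emph{myopic} algorithm that ranks elements by their individual values.
That bound is vacuous at $\nu=1$, which is common for coverage objectives, and
the myopic solution may do no better even if nothing is removed.\footnote{%
  Take a uniform matroid of rank $r$ and the direct sum of
  $(1-\nu)|S|+\nu\min\{1,|S|\}$ on $r$ elements with a modular function on $r$
  further elements, each of value just below one. Then let $r\to\infty$.}
This note strengthens the bound for attacks of every size up to $\alpha$.

We use the following notion of curvature~\citep{conforti1984}, writing $f(x)$
for $f(\{x\})$.

\begin{definition}[Curvature]
  A normalized, monotone, submodular function $f$ on $\ground$ has curvature at
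  most $\nu\in[0,1]$ if $f(\ground)-f(\ground\setminus\{x\})\ge(1-\nu)f(x)$ for
  all $x\in\ground$.
\end{definition}

\begin{problem}[Resilient submodular maximization]\label{problem:resilient}
  Given oracles for such a function $f$ and for a matroid
  $(\ground,\independence)$ with $n$ elements and rank $r$, find a set that
  attains
  \begin{align}
    \fopt=\max_{A\in\independence}\ \min_{B\subseteq A,\ |B|\le\alpha}
    f(A\setminus B).
  \end{align}
\end{problem}

Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial-time
algorithm for arbitrary matroids and arbitrary $\alpha$.
Its output always retains $(1-\nu)\fopt$.
In addition, up to an arbitrarily small constant loss in the ratio, the same
output retains
\begin{align}
  \min\left\{1-\frac{\nu}{e},\ \ 1-\nu+\Bigl(1-\frac{|B|}{\alpha}\Bigr)\right\}
  \fopt
  \label{eq:headline}
\end{align}
after every removal $B$ with $|B|\le\alpha$.
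So, whatever the curvature, the first $\alpha/e$ removals leave the factor
$1-\nu/e$, which is optimal for maximization without an
attacker~\citep{sviridenko2017}.
Note that the benchmark is $\fopt$ throughout, as in~\citep{corah2021}, and not
the optimum of a problem with a smaller removal budget.

We also prove matching limits (Theorem~\ref{thm:hard} and
Corollary~\ref{cor:tight}).
The factor in~\eqref{eq:headline} is optimal whenever its first term is the
minimum.
Without a curvature assumption it equals $\min\{1-1/e,\,1-|B|/\alpha\}$ and is
optimal for every fixed value of $|B|/\alpha$.
Elsewhere, a second term in Theorem~\ref{thm:main} gives the best possible gain
over $1-\nu$ up to an absolute constant factor.
Finally, against an attacker who spends the entire budget, a variant of the
algorithm solves Prob.~\ref{problem:resilient} with ratio
$1-\nu+\nu/(3\sqrt\alpha)$ (Theorem~\ref{thm:full}).

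To our knowledge, the earlier bounds for general matroids that remain positive at
$\nu=1$ have order at most
$\max\{1/\alpha,1/(r-\alpha)\}$~\citep{orlin2018,tzoumas2018}.
More is known for cardinality constraints.
\citet{orlin2018} approach $1-1/e$ for constant $\alpha$, and
\citet{bogunovic2017} obtain $0.387$ when $r/\alpha$ is at least
polylogarithmic.
\citet{bogunovic2018} allow $\alpha$ linear in $r$, with a bound that depends on
a curvature-like parameter.

The new ingredient here is the treatment of the bait.
Rather than ignore the bait while choosing the other elements, as
in~\citep{tzoumas2018}, we reserve an equal share $\lambda$ of the objective for
each bait element.
We select the bait so that no other element can claim a larger share, or else so
that the shares exhaust a fixed allowance.
Each removal can then be charged $\lambda$.\footnote{%
  The other tools are borrowed.
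  Pricing removals is familiar from robust linear
  optimization~\citep{bertsimas2003}.
  Splitting off a modular part of $f$ follows \citet{sviridenko2017}.
  The local search and its analysis (Lemma~\ref{lem:search}) are due to
  \citet{buchbinder2024}, after \citet{filmus2014}; see also \citet{li2024}.
  Comparing with an optimal solution less $\alpha$ elements
  follows~\citep{orlin2018,tzoumas2018}.}

\section{Approach}

Assume that $1\le\alpha<r$ and $\nu>0$.
(For $\nu=0$ the myopic algorithm is exact.)
We abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ to $S+x$ and $S-x$.
Running times count oracle calls and arithmetic operations.
Split the objective as
\begin{align}
  f=\ell+g,\qquad \ell(S)=(1-\nu)\sum_{x\in S}f(x).
\end{align}
Then $g$ is normalized, monotone, and submodular, with $g(x)=\nu f(x)$.
Fix $\varepsilon\in(0,\frac12]$ and set
\begin{align}
  c=1-\frac1e-\frac{\varepsilon}{20}>0.6,\qquad
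  \xi=\frac{\varepsilon^2\nu}{200\alpha},\qquad
  L=\left\lceil\frac{10}{\varepsilon}\right\rceil,\qquad
  \sigma=\frac{L}{L+1}.
\end{align}

\paragraph{Estimating the optimum.}
Let $M$ be the myopic solution, a base maximizing $\sum_{x\in M}f(x)$, and let
$w_1\ge\dots\ge w_r$ be the values of its elements.
By the exchange axiom, the $i$th most valuable element of any independent set has
value at most $w_i$.
Put
\[
  W=w_{\alpha+1}+\dots+w_r,\qquad V_0=(1-\nu)W+\nu w_{\alpha+1}.
\]
After at most $\alpha$ removals from $M$, we have $\ell\ge(1-\nu)W$ and
$g\ge\nu w_{\alpha+1}$, so $M$ retains $V_0$.
Removing the $\alpha$ most valuable elements of any independent set leaves value
at most $W$.
Hence
\begin{align}
  w_{\alpha+1}\le V_0\le\fopt\le W,\qquad W-V_0\le\nu W\le\nu rV_0.
  \label{eq:range}
\end{align}
We assume $W>0$, since otherwise there is nothing to prove.
The algorithm will test estimates $V\in[V_0,W]$ of $\fopt$.

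\paragraph{Selecting the bait.}
Given $V$, define the continuous, nondecreasing function
\[
  \Lambda(z)=(1-\nu)z+\nu\min\{z,\ (1-\varepsilon)V/\alpha\}.
\]
The \emph{level} of a nonempty set $X$ is
\begin{align}
  \lev(X)=\max\bigl\{z\ge0:\ f(x)\ge z\ \ \forall x\in X,\ \
  f(S)\ge\Lambda(z)|S|\ \ \forall S\subseteq X\bigr\},
  \label{eq:level}
\end{align}
and $\lev(\emptyset)=\infty$.
Adding elements cannot raise the level.
Algorithm~\ref{alg:trial} maximizes the level greedily for $\alpha+1$ steps.
The first $\alpha$ elements form the bait $X$, and the last step serves only to
determine the share $\lambda$.

\paragraph{Completing the solution.}
Let $E=\{y\notin X: X+y\in\independence\}$.
Call $Y\subseteq E$ a \emph{completion} if $X\cup Y$ is a base.
The completions are the bases of the matroid obtained by contracting $X$.
For $Y\subseteq E$, define
\begin{align}
  h(Y)=\min_{B\subseteq X\cup Y}
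  \bigl[f((X\cup Y)\setminus B)+\lambda|B|\bigr]-\lambda\alpha,
  \qquad q(Y)=h(Y)-\ell(Y).
  \label{eq:h}
\end{align}
There is no constraint on $|B|$ here, so $h$ can be evaluated in polynomial time
by submodular minimization~\citep{schrijver2000}.

The local search maintains a completion $Y$ whose elements have colors in
$\{1,\dots,L\}$.
Let $Y_J$ be the elements with colors in $J$, let $q_i$ be the average of $q(Y_J)$
over all sets $J$ of $i$ colors, and let
\[
  \Phi=\ell(Y)+\sum_{i=1}^L\frac{\sigma^{L-i+1}}{i}\,q_i.
\]
A \emph{move} deletes one element and inserts one element (possibly the same one)
with any color, so that the result is again a completion.
The search starts from an arbitrarily colored completion that maximizes $\ell$.
It makes moves that increase $\Phi$ by more than $\xi V/r$ until none is left.

\begin{algorithm}[ht]
  \caption{Trial of an estimate $V$}\label{alg:trial}
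  \begin{algorithmic}[1]
    \State $X_0\gets\emptyset$
    \For{$i=1,\dots,\alpha+1$}
      \State choose $x\notin X_{i-1}$ with $X_{i-1}+x\in\independence$ to
        maximize $\lev(X_{i-1}+x)$
      \State $X_i\gets X_{i-1}+x$
    \EndFor
    \State $X\gets X_\alpha$,\quad $\theta\gets\lev(X_{\alpha+1})$,\quad
      $\lambda\gets\Lambda(\theta)$
    \State $t\gets\alpha\theta/V$,\quad $\gamma\gets\min\{1,(1-\varepsilon)/t\}$
    \State $Y\gets$ the completion found by local search
    \State \textbf{accept} $V$, with solution $X\cup Y$, if
      $h(Y)\ge\bigl(1-\nu+c\gamma\nu(1-\gamma t)\bigr)V$
      \label{line:accept}
  \end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
  \caption{Resilient maximization with equal shares}\label{alg:main}
  \begin{algorithmic}[1]
    \State $V\gets V_0$,\quad $V'\gets W$
    \While{$V'>(1+\xi)V$}
      \State $V''\gets(V+V')/2$
      \State \textbf{if} Alg.~\ref{alg:trial} accepts $V''$ \textbf{then}
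        $V\gets V''$ \textbf{else} $V'\gets V''$
    \EndWhile
    \State \Return the solution $\sol=X\cup Y$ of Alg.~\ref{alg:trial} for $V$
  \end{algorithmic}
\end{algorithm}

\section{Analysis}

Let $\delta\in[0,1]$ denote a fraction of the budget that the attacker leaves
unused, and define the \emph{gain}
\begin{align}
  \Gamma_\varepsilon(\nu,\delta)=\max\left\{
  (1-2\varepsilon)\min\Bigl\{\Bigl(1-\frac1e\Bigr)\nu,\ \delta\Bigr\},\ \
  \frac\varepsilon2\min\Bigl\{\nu,\ \sqrt{\nu(1-\nu)\delta}\Bigr\}\right\}.
\end{align}
Our main theorem reads as follows.
Its case $\delta=0$ is the guarantee of~\citep{corah2021}, and the first term of
the gain yields~\eqref{eq:headline}.

\begin{theorem}[Performance at every attack size]\label{thm:main}
  Algorithm~\ref{alg:main} runs in time $2^{O(1/\varepsilon)}\mathrm{poly}(n)$
  and returns a base $\sol$ such that
  \begin{align}
    f(\sol\setminus B)\ge\bigl(1-\nu+\Gamma_\varepsilon(\nu,\delta)\bigr)\fopt
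  \end{align}
  for all $\delta\in[0,1]$ and all $B\subseteq\sol$ with
  $|B|\le(1-\delta)\alpha$.
\end{theorem}

We first examine a single trial with $V\in[V_0,W]$.
The base $M$ has at least $\alpha+1$ elements of positive value, so such an
element is available at every greedy step.
Any set of such elements has positive level, and so $\theta>0$.
Also, $X_{\alpha+1}$ is independent, so $\theta\le w_{\alpha+1}\le V$ and
$t\le\alpha$.
The definitions of $\gamma$ and $\lambda$ now give
\begin{align}
  \lambda=(1-\nu+\gamma\nu)\theta,\qquad
  \gamma\ge\frac1{2\alpha},\qquad
  1-\gamma t\ge\varepsilon.
  \label{eq:parameters}
\end{align}

\begin{lemma}[Elements outside the bait]\label{lem:bait}
  For each $y\in E$, either $f(y)\le\theta$, or $f(S+y)\le\lambda(|S|+1)$ for
  some $S\subseteq X$.
\end{lemma}
\begin{proof}
  Let $j\in\{0,\dots,\alpha\}$ be the last index with $\lev(X_j)>\theta$, so that
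  $\lev(X_{j+1})=\theta$.
  Since $X_j\subseteq X$, the element $y$ was available at step $j+1$.
  Therefore $\lev(X_j+y)\le\theta$.

  Suppose that both alternatives fail.
  Then every condition in~\eqref{eq:level} for $X_j+y$ that involves $y$ holds
  strictly at $z=\theta$.
  By continuity, these finitely many conditions hold at some $z$ with
  $\theta<z\le\lev(X_j)$.
  The conditions that do not involve $y$ also hold at this $z$.
  Thus $\lev(X_j+y)>\theta$, a contradiction.
\end{proof}

\begin{lemma}[Value left after the bait]\label{lem:residual}
  The function $q$ is normalized, monotone, and submodular on $E$.
  It satisfies $q(y)\le\nu V$ for $y\in E$, and
  \begin{align}
    q(Y)\ge\gamma\bigl(g(Y)-\gamma\nu tV\bigr)
    \qquad\text{for all } Y\subseteq E.
    \label{eq:residual}
  \end{align}
\end{lemma}
\begin{proof}
  Substituting $S=X\setminus B$ and $T=Y\setminus B$ in~\eqref{eq:h} gives
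  \begin{align}
    q(Y)&=\min_{T\subseteq Y}
    \Bigl[d(T)+\sum_{y\in Y\setminus T}(\lambda-\ell(y))\Bigr],
    \quad\text{where}
    \label{eq:convolution}\\
    d(T)&=\min_{S\subseteq X}
    \Bigl[g(S\cup T)-\sum_{x\in S}(\lambda-\ell(x))\Bigr].
    \label{eq:d}
  \end{align}
  The function $d$ is monotone because $g$ is.
  It is submodular: if $S,S'$ attain the minima for $T,T'$, use $S\cup S'$ for
  $T\cup T'$ and $S\cap S'$ for $T\cap T'$.
  Further, $d(\emptyset)=\min_{S\subseteq X}[f(S)-\lambda|S|]=0$ because
  $\lev(X)\ge\theta$.
  Taking $S=\emptyset$ shows that $d(y)\le\nu f(y)$.
  Each $x\in X$ has $f(x)\ge\theta$, so $\lambda-\ell(x)\le\gamma\nu\theta$
  by~\eqref{eq:parameters}.
  Hence
  \begin{align}
    d(T)\ge g(T)-\alpha\gamma\nu\theta=g(T)-\gamma\nu tV.
    \label{eq:dlower}
  \end{align}

  We claim that
  \begin{align}
    \lambda-\ell(y)\ge\gamma\,d(y)\ge0\qquad\text{for all } y\in E.
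    \label{eq:cap}
  \end{align}
  In the first case of Lemma~\ref{lem:bait},
  $\lambda-\ell(y)\ge\gamma\nu\theta\ge\gamma\nu f(y)\ge\gamma d(y)$.
  In the second case, using the set $S$ of that lemma in~\eqref{eq:d} gives
  $d(y)\le f(S+y)-\lambda|S|-\ell(y)\le\lambda-\ell(y)$.
  This proves the claim.

  Thus~\eqref{eq:convolution} is the convolution of a normalized, monotone,
  submodular function with a nonnegative modular function.
  Such a convolution is normalized, monotone, and
  submodular~\citep{edmonds1970,lovasz1983}.
  By~\eqref{eq:cap} and subadditivity of $d$, every bracket
  in~\eqref{eq:convolution} is at least $\gamma d(Y)$, and
  so~\eqref{eq:dlower} implies~\eqref{eq:residual}.
  Finally, $q(y)\le\nu f(y)$ and $q(y)\le\lambda-(1-\nu)f(y)$.
  Averaging these with weights $1-\nu$ and $\nu$ gives
  $q(y)\le\nu\lambda\le\nu\theta\le\nu V$.
\end{proof}

The next lemma repeats the argument of \citet{buchbinder2024} with the error term
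that we need.

\begin{lemma}[Local search]\label{lem:search}
  The local search makes at most $200Lr^2\alpha/\varepsilon^2$ moves.
  Its output $Y$ satisfies
  \[
    h(Y)\ge\ell(Z)+(1-\sigma^L)\,q(Z)-\xi V
    \qquad\text{for every completion } Z.
  \]
\end{lemma}
\begin{proof}
  The term $\ell(Y)$ starts at its maximum, and the rest of $\Phi$ lies in
  $[0,Lr\nu V]$ by Lemma~\ref{lem:residual}.
  This bounds the number of moves by $Lr^2\nu/\xi$, as claimed.

  By the theorem of \citet{brualdi1969}, there is a bijection $\pi:Y\to Z$ that
  fixes $Y\cap Z$ and makes each $Y-y+\pi(y)$ a completion.
  Consider the move that replaces $y$ by $\pi(y)$ with color $j$.
  By submodularity and monotonicity, it changes $q(Y_J)$ by at least
  \[
    \mathbf 1[j\in J]\,\bigl(q(Y_J+\pi(y))-q(Y_J)\bigr)
    -\bigl(q(Y_J)-q(Y_J-y)\bigr).
  \]
  Average over $j$ and sum over $y\in Y$.
  For $|J|=i$, the same two properties bound the total below by
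  \[
    \frac iL\bigl(q(Z)-q(Y_J)\bigr)
    -\sum_{k\in J}\bigl(q(Y_J)-q(Y_{J-k})\bigr).
  \]
  The average of this over $J$ is $\frac iL[q(Z)-(L+1)q_i+Lq_{i-1}]$.
  The corresponding total for $\Phi$ is therefore at least
  \[
    \ell(Z)-\ell(Y)+\sum_{i=1}^L\sigma^{L-i}
    \Bigl[\frac{q(Z)}{L+1}-q_i+\sigma q_{i-1}\Bigr]
    =\ell(Z)-\ell(Y)+(1-\sigma^L)q(Z)-q(Y),
  \]
  where the sum telescopes, with $q_0=0$ and $q_L=q(Y)$.
  When the search stops, this total is at most $\xi V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We first show that every estimate $V\in[V_0,\fopt]$ is accepted.
  Adding elements cannot reduce the worst-case value of a set, so
  Prob.~\ref{problem:resilient} has an optimal solution $\opt$ that is a base.
  By the exchange axiom, $X$ has a completion $Z\subseteq\opt$.
  It omits exactly $\alpha$ elements of $\opt$, so $f(Z)\ge\fopt\ge V$.
  By subadditivity, $\ell(Z)\ge(1-\nu)V$.

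  Write $c'=1-\sigma^L$.
  Since $\sigma^L\le(1+1/L)/e\le1/e+\varepsilon/25$, we have
  $c'\ge c+\varepsilon/100$.
  Lemmas~\ref{lem:residual} and~\ref{lem:search}, with $g=f-\ell$, give
  \begin{align*}
    h(Y)&\ge(1-c'\gamma)\,\ell(Z)+c'\gamma f(Z)-c'\gamma^2\nu tV-\xi V\\
    &\ge\bigl(1-\nu+c'\gamma\nu(1-\gamma t)-\xi\bigr)V.
  \end{align*}
  By~\eqref{eq:parameters}, $(c'-c)\gamma\nu(1-\gamma t)\ge\xi$, so the test in
  line~\ref{line:accept} succeeds.

  Consequently, throughout Alg.~\ref{alg:main}, the value $V$ is accepted and
  $V'\ge\fopt$.
  The final value satisfies $V\ge(1-\xi)\fopt$.
  From here on, all quantities refer to the trial of that value.
  Let $|B|\le(1-\delta)\alpha$.
  By~\eqref{eq:h}, the acceptance test, and~\eqref{eq:parameters},
  \begin{align}
    f(\sol\setminus B)\ge h(Y)+\delta\alpha\lambda\ge(1-\nu+G)V,
    \qquad
    G=c\gamma\nu(1-\gamma t)+\delta(1-\nu+\gamma\nu)t.
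    \label{eq:G}
  \end{align}
  Put $\bar G=\min\{G,\nu\}$.
  By~\eqref{eq:parameters},
  $\bar G\ge0.3\,\varepsilon\nu/\alpha=60\,\xi/\varepsilon$.
  Since $1-\nu+\bar G\le1$, it follows that
  \begin{align}
    (1-\nu+G)V\ge(1-\nu+\bar G-\xi)\fopt
    \ge\Bigl(1-\nu+\Bigl(1-\frac{\varepsilon}{60}\Bigr)\bar G\Bigr)\fopt.
    \label{eq:final}
  \end{align}

  We bound $G$ in two cases.
  If $t\le1-\varepsilon$, then $\gamma=1$ and $G=c\nu(1-t)+\delta t$.
  So $G\ge\min\{c\nu,\delta\}$ and $G\ge0.6\,\varepsilon\nu$.
  If $t>1-\varepsilon$, then $\gamma t=1-\varepsilon$ and
  \[
    G=\frac{c\,\varepsilon(1-\varepsilon)\nu}{t}
    +\delta\bigl((1-\nu)t+\nu(1-\varepsilon)\bigr).
  \]
  So $G\ge(1-\varepsilon)\delta$, and
  $G\ge2\sqrt{0.3\,\varepsilon\,\nu(1-\nu)\delta}$ by the inequality of
  arithmetic and geometric means.
  As $c\ge(1-\varepsilon)(1-1/e)$, both cases give
  \[
    \bar G\ge(1-\varepsilon)\min\{(1-1/e)\nu,\ \delta\}
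    \quad\text{and}\quad
    \bar G\ge0.6\,\varepsilon\min\bigl\{\nu,\ \sqrt{\nu(1-\nu)\delta}\bigr\}.
  \]
  With~\eqref{eq:G} and~\eqref{eq:final}, these prove the guarantee.

  It remains to bound the running time.
  By~\eqref{eq:range}, there are $O(\log(r/\varepsilon))$ trials.
  The level of a set $X$ is determined by its singleton values and by
  $\mu=\min_{\emptyset\ne S\subseteq X}f(S)/|S|$.
  To compute $\mu$, start from $\mu=f(X)/|X|$, minimize $f(S)-\mu|S|$, and, as
  long as the minimum is negative, reset $\mu$ to $f(S)/|S|$ and repeat.
  The sets used in successive resets strictly decrease in size, so $O(r)$
  submodular minimizations suffice.
  Each evaluation of $\Phi$ takes $2^L$ submodular minimizations, and
  Lemma~\ref{lem:search} bounds the number of moves.
\end{proof}

At $\delta=0$, the gain in~\eqref{eq:G} is small only if $t$ is large.
In that event the myopic solution itself exceeds its guarantee, which leads to
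the following bound.

\begin{theorem}[Performance against the full budget]\label{thm:full}
  Run Alg.~\ref{alg:main} with $\varepsilon=\frac12$.
  Let $A=M$ if $V_0\ge h(Y)$, and let $A=\sol$ otherwise.
  Then
  \begin{align}
    \min_{B\subseteq A,\ |B|\le\alpha}f(A\setminus B)\ge
    \left(1-\nu+\nu\max\Bigl\{\frac1{3\sqrt\alpha},\ \frac1{r-\alpha}\Bigr\}
    \right)\fopt.
  \end{align}
\end{theorem}
\begin{proof}
  The left side is at least $\max\{V_0,h(Y)\}$.
  The term $1/(r-\alpha)$ follows from $w_{\alpha+1}\ge W/(r-\alpha)$ and
  $W\ge\fopt$.
  For the other term, use $w_{\alpha+1}\ge\theta=tV/\alpha$ and $V\ge0.99\fopt$,
  along with~\eqref{eq:G} and~\eqref{eq:final} at $\delta=0$, to get
  \[
    \max\{V_0,h(Y)\}\ge
    \bigl(1-\nu+0.99\,\nu\max\{t/\alpha,\ 0.6\gamma(1-\gamma t)\}\bigr)\fopt.
  \]
  It suffices to show that the inner maximum is at least $0.35/\sqrt\alpha$.
  This is immediate unless $t<0.35\sqrt\alpha$, so assume that inequality.
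  If $t\ge\frac12$, the second entry is $0.15/t>0.42/\sqrt\alpha$.
  If $t<\frac12$, it is $0.6(1-t)$.
  This exceeds $0.39$ for $\alpha=1$, and it exceeds $0.3>0.35/\sqrt\alpha$ for
  $\alpha\ge2$.
\end{proof}

We turn to limits on the gain.
The construction hides a valuable set, as in the lower bound of
\citet{nemhauser1978}, together with a redundant set, as in that of
\citet{svitkina2011}.
The optimal solution uses the first, and the attacker exploits the second.

\begin{theorem}[Query lower bound]\label{thm:hard}
  Fix $\nu\in(0,1]$, $\delta\in[0,1]$, $U>0$, and a constant
  \begin{align}
    \rho>\Psi(U):=(1+\delta U)
    \left(1-\nu+\nu\,\frac{1-e^{-(1+U)}}{1+U}\right).
  \end{align}
  No randomized algorithm with $2^{o(n)}$ value queries returns a feasible set $A$
  with
  $\mathbb E\bigl[\min_{|B|\le(1-\delta)\alpha}f(A\setminus B)\bigr]\ge\rho\fopt$
  on all instances with a uniform matroid and curvature at most $\nu$.
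\end{theorem}
\begin{proof}
  Fix a small $\eta\in(0,\frac12)$ and put
  \[
    K=1+U,\qquad p=\frac{(1-\eta)(1+\delta U)}{K},\qquad
    D=\lceil\ln(1/\eta)\rceil,\qquad p'=\frac{\eta}{2D}.
  \]
  Note that $p+p'<1$.
  For a large integer $m$, let $\alpha=\lceil Um\rceil$, $r=\alpha+m$, and
  $n=\lceil2r/p'\rceil=\Theta(m)$.
  Independently place each element in a set $P$ with probability $p$, in a set
  $Q$ with probability $p'$, and otherwise in neither.
  Describe $S\subseteq\ground$ by
  \[
    a=|S\cap P|/m,\qquad b=|S\setminus(P\cup Q)|/m,\qquad s=|S\cap Q|/m.
  \]

  \emph{The objective.}
  For $a,b\ge0$, let
  \[
    F(a,b)=
    \begin{cases}
      e^{-(a+b)} & \text{if } a-\eta\le p(a+b),\\
      p\,e^{-(a-\eta)/p}+(1-p)\,e^{-(b+\eta)/(1-p)} & \text{otherwise.}
    \end{cases}
  \]
  The number $a+b$ is the average of $\frac{a-\eta}{p}$ and $\frac{b+\eta}{1-p}$
  with weights $p$ and $1-p$, and all three agree on the boundary between the
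  cases.
  So $F$ is continuously differentiable, with
  \begin{align}
    -\partial_aF=e^{-\max\{a+b,\ (a-\eta)/p\}},\qquad
    -\partial_bF=e^{-\min\{a+b,\ (b+\eta)/(1-p)\}}\ge F.
    \label{eq:derivatives}
  \end{align}
  With $z_+=\max\{z,0\}$, define
  \[
    u(a,b,s)=1-F\bigl(a,\ b+\min\{s,\eta\}\bigr)\,\bigl(1-(s-\eta)_+\bigr)_+.
  \]
  This function is continuous and vanishes at the origin.
  Each of its right partial derivatives lies in $[0,1]$ and is nonincreasing in
  all three variables.
  For $\partial_au$ and $\partial_bu$, this is clear from~\eqref{eq:derivatives}.
  The derivative $\partial_su$ equals $-\partial_bF(a,b+s)$ for $s<\eta$, equals
  $F(a,b+\eta)$ for $\eta\le s<1+\eta$, and is zero afterward.
  It does not increase at $s=\eta$ because $-\partial_bF\ge F$.

  Viewed as a set function, $u$ is therefore normalized, monotone, and
  submodular, with singleton values at most $1/m$.
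  The same holds for
  \[
    f(S)=(1-\nu)|S|/m+\nu\min\{u(a,b,s),\ 1-\eta\}.
  \]
  All marginal gains of $f$ are at least $(1-\nu)/m$, so its curvature is at most
  $\nu$.
  With probability $1-o(1)$ we have $|Q|\ge r$.
  Any $m$ elements of $Q$ have $u=1-\eta e^{-\eta}\ge1-\eta$.
  Hence $\mathbb E[\fopt]\ge1-\eta-o(1)$.

  \emph{The queries.}
  Consider the function
  \[
    f_0(S)=(1-\nu)|S|/m+\nu\min\{1-e^{-|S|/m},\ 1-\eta\},
  \]
  which does not depend on $P$ or $Q$.
  For a fixed $S$ with $|S|\le Dm$, Hoeffding's inequality gives $s\le\eta$ and
  $a\le p|S|/m+\eta$ with probability $1-e^{-\Omega(m)}$.
  These inequalities imply $f(S)=f_0(S)$.
  For a larger $S$, apply this argument to a fixed subset of size $Dm$.
  Both minima equal $1-\eta$ on that subset, and hence on $S$, so again
  $f(S)=f_0(S)$.

  Fix the random bits of the algorithm, and run it on $f_0$.
  Let $A$ be its output, extended to $r$ elements, which can only help the
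  algorithm.
  By a union bound over the $2^{o(n)}$ queries, the run on $f$ is identical with
  probability $1-o(1)$.
  As $A$ is independent of $P$ and $r\ge Km$, we also have
  $|A\cap P|\ge(pK-\eta)m$ with probability $1-o(1)$.

  \emph{The attack.}
  Suppose that these events occur, and choose $T\subseteq A\cap P$ of size
  $\lfloor(pK-\eta)m\rfloor$.
  By~\eqref{eq:derivatives},
  \[
    u(pK,0,0)\le\eta+\int_\eta^{pK}e^{-(a-\eta)/p}\,da\le\eta+p(1-e^{-K}).
  \]
  Thus $f(T)\le(1-\nu)pK+\nu p(1-e^{-K})+\eta\le\Psi(U)+\eta$.
  The attacker needs to leave only $m+\lceil\delta\alpha\rceil$ elements, a number
  between $(1+\delta U)m$ and $(1+\delta U)m+2$.
  For large $m$, it can therefore leave $T$ and at most $(K+2)\eta m$ other
  elements.
  The remaining value is at most $\Psi(U)+(K+3)\eta$.

  Feasible sets have value at most $K+1$, so the exceptional events add only
  $o(1)$ to the expectation.
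  Averaging the supposed guarantee over $P$ and $Q$ and letting $m\to\infty$
  gives $\rho(1-\eta)\le\Psi(U)+(K+3)\eta$.
  This is false for small $\eta$.
\end{proof}

Let $\Gamma^\star(\nu,\delta)$ be the supremum of the constants $\Gamma$ for which
some polynomial-time algorithm retains $(1-\nu+\Gamma)\fopt$ against
$(1-\delta)\alpha$ removals on all instances.
Here the algorithm may know $\delta$, and it may be randomized, with the guarantee
taken in expectation.

\begin{corollary}[Optimal gain]\label{cor:tight}
  If $\nu=1$, or $\delta\ge(1-1/e)\nu$, or $\delta=0$, then
  \[
    \Gamma^\star(\nu,\delta)=\min\{(1-1/e)\nu,\ \delta\}.
  \]
  For all $\nu$ and $\delta$, we have
  $\Gamma_{1/4}(\nu,\delta)\le\Gamma^\star(\nu,\delta)
  \le18\,\Gamma_{1/4}(\nu,\delta)$.
\end{corollary}
\begin{proof}
  Theorem~\ref{thm:main} supplies the lower bounds.
  For the upper bounds, observe that $\Psi(U)\to1-\nu/e$ as $U\to0$ and that
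  $\Psi(U)\le1-\nu+\nu\delta+(1-\nu)\delta U+\nu/U$.
  Taking the infimum over $U$ in Theorem~\ref{thm:hard} gives
  \[
    \Gamma^\star(\nu,\delta)\le
    \min\bigl\{(1-1/e)\nu,\ \ \nu\delta+2\sqrt{\nu(1-\nu)\delta}\bigr\}.
  \]
  This proves the three exact cases.
  In general, the right side is at most
  \[
    \min\{(1-1/e)\nu,\ \delta\}+2\min\bigl\{\nu,\ \sqrt{\nu(1-\nu)\delta}\bigr\}
    \le(2+16)\,\Gamma_{1/4}(\nu,\delta).\qedhere
  \]
\end{proof}

\section{Conclusion}

As a function of curvature alone, the factor $1-\nu$ cannot be improved against
an attacker who spends the whole budget.
It can, however, be improved for each $\alpha$, and by a constant once a constant
fraction of the budget goes unused.
The latter improvement requires no knowledge of that fraction, which is useful
when $\alpha$ is a conservative estimate of the number of failures.
Our algorithm calls submodular minimization repeatedly and is much slower than
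myopic selection.
We also do not claim that the dependence on $\alpha$ in Theorem~\ref{thm:full} is
optimal.
For $\nu<1$ and $0<\delta<(1-1/e)\nu$, we have determined the optimal gain only up
to a constant factor, and we do not know whether the ratio $\inf_U\Psi(U)$ can be
attained there.

\end{document}
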